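\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{A Fourth-Root Law for the Radius of\\ Asynchronous Network Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous network Newton methods for penalized consensus, an agent woken by a Poisson clock reads its $K$-hop neighborhood and updates only its own variables. We ask how large $K$ must be for the convergence rate to be independent of the condition number $\kappa$, as it is for the exact Newton direction. Synchronous methods need $K$ of order $\sqrt\kappa$ in the worst case. We show that the asynchronous answer is $\kappa^{1/4}$, for networks whose minimum degree times minimum link weight is bounded below. This assumes equal clock rates, access to a common time and instantaneous reads. The costs are quadratic, or smooth and strongly convex with a fixed curvature ratio. If reads have a fixed latency $\tau\le1$ and $K\ge3$, the optimal mean square rate on large $d$-dimensional tori is of order $\min\{1,K\min(K^d,1/\tau)/\sqrt\kappa\}$. On certain bounded degree networks, an instantaneous radius of order $\log\kappa$ suffices, while synchronous methods still need $\sqrt\kappa$. The upper bounds come from a new method that stores four vectors and one curvature matrix per agent. The lower bounds hold for all methods, with unlimited memory and computation.
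\end{abstract}

\section{Introduction}\label{sec:intro}
Newton's method is attractive because its speed does not depend on conditioning. Over a network, however, each component of the Newton direction depends on the data of all agents. The network Newton method of Mokhtari, Ling and Ribeiro \cite{MLR} replaces the inverse Hessian by a truncated series, which an agent can evaluate from data within a few hops. Mansoori and Wei \cite{MW17,MW20} made this method asynchronous. In their algorithm one random agent at a time applies its own component of the approximate direction. Their aim was to obtain the speed of Newton's method from local information and uncoordinated updates. In this paper we determine how much local information this aim requires.

We measure time so that each agent updates once per unit on average. We write $K$ for the radius that an update reads and $\kappa$ for the condition number. The quadratic phase described in \cite{MW17,MW20} is confined to an interval of errors, after which the rate is linear; see also \cite{ZYB}. In expectation this is unavoidable, since an agent sleeps until time $t$ with probability $\exp(-t)$. The attainable goal is therefore a rate of order one. The truncated series gives only order $K/\kappa$. Accelerated coordinate descent \cite{LS}, which runs on Poisson clocks in the continuized form of Even et al.\ \cite{Even}, gives order $1/\sqrt\kappa$. Chebyshev acceleration \cite{Saad,Scaman} gives order $K/\sqrt\kappa$ per synchronous $K$-hop round. This agrees with the $\sqrt\kappa$ lower bound on one-hop rounds of Sadiev et al.\ \cite{Sadiev}. All these rates require $K$ of order at least $\sqrt\kappa$ to reach the goal, if they reach it at all. The speedups from asynchrony in \cite{HY,EHM} are of a different kind, as they come from not waiting for slow processors or links.

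We show that randomly timed updates overcome the $K/\sqrt\kappa$ barrier, even when all agents are equally fast. The model has unit rate Poisson clocks, a common time, and consistent $K$-hop snapshots with a fixed latency $\tau\in[0,1]$. For quadratic costs our results are as follows.
\begin{enumerate}
\item We give a method whose rate on any connected network is controlled by a random walk return probability (Theorem \ref{thm:main}). Suppose that there are $n$ agents, $3\le K\le n$, $\tau\le1/K$, and the minimum degree times the minimum link weight is bounded below. Then the rate is at least of order $\min\{1,K^2/\sqrt\kappa\}$ (Theorem \ref{thm:net}).
\item On large $d$-dimensional tori with $K\ge3$, the rate is of order $\min\{1,K\min(K^d,1/\tau)/\sqrt\kappa\}$. No method in the model improves on it by more than a factor depending on $d$ (Corollary \ref{cor:opt}). The case $d=1$ shows that item 1 is optimal in the worst case.
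\item On the product of a long cycle and a large expander, with $\tau=0$, radius $\Theta(\log\kappa)$ is necessary and sufficient for a rate of order one. Every synchronous method needs radius $\Omega(\sqrt\kappa)$ there.
\end{enumerate}
For nonquadratic costs with curvature between $m$ and $M$, the same rates hold globally up to a factor $(m/M)^{3/2}$. For Lipschitz Hessians they hold locally, with high probability, without this factor (Corollary \ref{cor:costs}).

Our starting point is the known fact that a random coordinate step is limited by the diagonal of the iteration matrix, whereas a synchronous step is limited by its norm \cite{LL}. Teke and Vaidyanathan \cite{TV} studied the resulting larger stability region for graph filters. We use a polynomial with a very large norm and a bounded diagonal. Substituted into the iteration of \cite{MW17}, it gives order $K^3/\kappa$ on cycles. Standard acceleration would turn this into $\sqrt{K^3/\kappa}$, which still requires radius $\kappa^{1/3}$. To reach $\kappa^{1/4}$ we add a momentum whose damping is itself a graph filter. This damping absorbs the sampling noise in the amplified modes. The idea of letting a variable move between ticks is taken from \cite{Even}, and the change of variables that handles latency is due to Artstein \cite{Art}. Spectral dimension was used to design synchronous gossip polynomials in \cite{BBG}.

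Section \ref{sec:model} states the problem and the model, and Section \ref{sec:alg} develops the method. Section \ref{sec:conv} proves the upper and lower bounds. Section \ref{sec:comp} compares them on specific networks, and Section \ref{sec:con} concludes.

\noindent\textbf{Basic Notation and Notions:}
A prime denotes transposition, and $\norm{\cdot}$ is the Euclidean or spectral norm. Vectors in $\mathbb{R}^{np}$ have blocks $x_i\in\mathbb{R}^p$, and matrices have $p\times p$ blocks $A_{ij}$. The matrix $\Phi_i$ keeps block $i$ of a vector and sets the others to zero. An $n\times n$ matrix acts on $\mathbb{R}^{np}$ through its Kronecker product with $I_p$. A function of a symmetric matrix is defined through its eigenvalues.

\section{Problem Formulation}\label{sec:model}
There are $n\ge2$ agents on a connected undirected graph. As in \cite{MW17}, they seek the minimizer $x^*$ of
\begin{equation}\label{eq:F}
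F(x)=\frac12x'(I-W)x+\alpha\sum_{i=1}^nf_i(x_i),\qquad x_i\in\mathbb{R}^p,\quad\alpha>0 .
\end{equation}
The matrix $W$ is symmetric and nonnegative with unit row sums. For $i\ne j$, the weight $W_{ij}$ is positive exactly when $i$ and $j$ are neighbors. Initially only agent $i$ knows $f_i$.

\begin{assumption}[Bounded Hessian]\label{as:1}
Each $f_i$ is twice continuously differentiable, and $mI\preceq\nabla^2f_i\preceq MI$ with $m>0$.
\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{as:2}
Each $\nabla^2f_i$ is $L$-Lipschitz.
\end{assumption}
Assumption \ref{as:1} holds throughout. Assumption \ref{as:2} is used only in Corollary \ref{cor:costs}(c). We set
\[
\kappa=1+\frac{2}{\alpha m},\qquad E_0=\frac{\norm{\nabla F(x(0))}}{\alpha m}\ \ge\ \norm{x(0)-x^*}.
\]
The number $\kappa$ bounds the condition number of $\nabla^2F$ after block diagonal scaling. It is large when $\alpha$ is small, which is when \eqref{eq:F} is a good approximation of exact consensus.

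\begin{definition}\label{def:model}
Let $K\ge1$ and $\tau\in[0,1]$. In a \emph{$(K,\tau)$-method} the agents have independent Poisson clocks of rate one and can read the time $t$. Each agent has a memory that contains its estimate $x_i$. Its initial content may depend on $f_i$ but on no other cost. When the clock of agent $i$ ticks at time $t$, the agent receives the memories of all agents within $K$ hops, as they were just before time $t-\tau$. This snapshot is empty if $t<\tau$. Using the snapshot, its current memory and $f_i$, the agent rewrites its own memory. Nothing else changes.

A \emph{synchronous $K$-hop method} is defined in the same way, except that all agents update at $t=1,2,\dots$ and read the memories left by the preceding round.
\end{definition}
The algorithm of \cite{MW17} is a $(2,0)$-method, and one unit of time corresponds to $n$ of its iterations on average. By the \emph{rate} of a method we mean the exponent $\nu$ in a bound $\E\norm{x(t)-x^*}^2\le CE_0^2\exp(-\nu t)$.

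\section{Asynchronous Network Newton Method with Filtered Damping}\label{sec:alg}
\subsection{Background on Polynomial Newton Directions}
Agent $i$ fixes a symmetric curvature matrix $G_i\succeq m_0I$ with $m_0>0$, for example its Hessian at the starting point. Let $G=\mathrm{diag}(G_i)$. We use a slight variant of the splitting in \cite{MLR}:
\[
H=I-W+\alpha G=D-2P,\qquad D=2I+\alpha G,\qquad P=\tfrac12(I+W).
\]
Here $P$ is the transition matrix of a lazy random walk, and we write $D_i$ for the diagonal blocks of $D$. Put
\[
T=2D^{-1/2}PD^{-1/2},\qquad S=I-T=D^{-1/2}HD^{-1/2},\qquad\mu=\frac{\alpha m_0}{2+\alpha m_0}.
\]
Since $0\preceq P\preceq I$, the spectrum of $S$ lies in $[\mu,1]$. If $m_0=m$, then $\mu=1/\kappa$.

For motivation, suppose that the costs are quadratic with Hessians $G_i$ and that $\tau=0$. Let $e=D^{1/2}(x-x^*)$. An update with a polynomial approximation of $H^{-1}$ has the form $e\leftarrow e-\Phi_i\,b(S)e$, where $b(0)=0$. The truncated series of radius $K$ is $b(\lambda)=1-(1-\lambda)^K$, for which $b(\mu)\le K\mu$. For any positive definite $b=b(S)$, the drift of $e'be$ is
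\[
-2\norm{be}^2+\sum_i(be)_i'\,b_{ii}\,(be)_i .
\]
If all $\norm{b_{ii}}\le1$, then $\E[e'be]$ decays with exponent at least $\lambda_{\min}(b)$, \emph{however large $\norm b$ is}. The synchronous iteration would require $\norm b<2$.

To use this freedom we need a low pass filter with a small diagonal. For integers $k\ge2$ and $s\ge1$, take a power of the Fej\'er kernel:
\begin{equation}\label{eq:phi}
\phi(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2s},\qquad\ell_0=\frac{k^2-1}{3}\ge\frac{k^2}4,\qquad\ell=s\ell_0 .
\end{equation}
This defines a polynomial of degree $s(k-1)$ with $\phi(0)=1$. For $k=2$ we have $\phi(S)=T^s$. The diagonal of $\phi(S)$ will be bounded by the return probability
\begin{equation}\label{eq:Pi}
\Pi=\max_i\big[(I+\ell_0(I-P))^{-s}\big]_{ii}=\max_i\sum_{j\ge0}\pi_j[P^j]_{ii},\qquad
\pi_j=\binom{j+s-1}{s-1}\frac{\ell_0^{\,j}}{(1+\ell_0)^{j+s}} .
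\end{equation}
In \eqref{eq:Pi} the matrices are $n\times n$. The weights $\pi_j$ sum to one, so $\Pi\le1$.

Up to the choice of splitting, the direction in \cite{MW17} corresponds to $b=(1-\phi)(1+\phi)$ with $\phi(S)=T$. The calculation above permits $b=\frac12(1-\phi)(1+\phi/\Pi)$, which speeds up the slowest modes by a factor of order $1/\Pi$. We next combine this full factor with acceleration.

\subsection{The Algorithm}
We require that, for some $\eta\in[0,1)$,
\begin{equation}\label{eq:eta}
x_i\mapsto\nabla f_i(x_i)-G_ix_i\quad\text{is $\eta m_0$-Lipschitz for every }i,
\end{equation}
and we write $\chi=1-\eta$. Quadratic costs with exact Hessians have $\eta=0$. The choice $G_i=MI$, $m_0=M$ is always admissible with $\chi=m/M$.

Choose $k$ and $s$ with $3s(k-1)\le K$, and a number $\delta$ with $\max\{\Pi,\tau\}\le\delta\le1$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\sigma=\min\{1,\ell\mu\},\qquad\gamma=\min\Big\{\frac1\delta,\frac1{\sqrt\sigma}\Big\},\qquad R=\gamma\sqrt\sigma=\min\Big\{1,\frac{\sqrt{\ell\mu}}{\delta}\Big\},\\
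\varepsilon=10^{-4},\qquad r=\frac{\varepsilon R}{3},\qquad\theta=\varepsilon r\sqrt\chi .
\end{gathered}
\end{equation}
Thus $\gamma\ge1$, $\gamma\Pi\le1$ and $\gamma\tau\le1$. We have made no attempt to optimize numerical constants. Define the polynomials
\[
c=\varepsilon(1+\gamma\phi),\qquad\beta=r+(1-\phi)c,\qquad a=(1-\phi)c^2,\qquad q(\lambda)=a(\lambda)/\lambda .
\]

Besides $x_i$, agent $i$ keeps a velocity $v_i$ and an estimate $z_i$ of its block of the Newton point $x-H^{-1}\nabla F(x)$. The scaled residual $g=D^{-1/2}(\nabla F(x)+H(z-x))$ of the Newton equation has blocks
\[
g_j=D_j^{-1/2}\Big(z_j-\sum_lW_{jl}z_l+\alpha\nabla f_j(x_j)+\alpha G_j(z_j-x_j)\Big).
\]
The velocity correction is
\begin{equation}\label{eq:h}
h=q(S)g+\beta(S)v,
\end{equation}
with the convention that $h(t)=0$ for $t<0$.

\begin{algorithm}
\caption{Asynchronous Network Newton with Filtered Damping}\label{alg}
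\begin{algorithmic}[1]
\State Each agent $i$ stores $G_i$, its link weights, $x_i=z_i=x_i(0)$, $v_i=0$, $\nabla f_i(x_i)$ and a time stamp $t_i=0$.
\State Between ticks, $z_i(t)$ stands for $z_i+(t-t_i)D_i^{-1/2}v_i$.
\For{each tick, say of agent $i$ at time $t$}
\State Compute from the snapshot the block $h_i$ of \eqref{eq:h} just before time $t-\tau$.
\State Set $z_i\leftarrow z_i(t)$ and $t_i\leftarrow t$, and then $v_i\leftarrow v_i-h_i$.
\State Take the Newton step $x_i\leftarrow x_i+\theta(z_i-x_i)$ and store the new $\nabla f_i(x_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We have $\deg q\le K-1$ and $\deg\beta\le K$, and $g_j$ involves only $j$ and its neighbors. The moving values $z_j(\cdot)$ can be recovered from the time stamps. Hence Algorithm \ref{alg} is a $(K,\tau)$-method. Each tick costs one gradient evaluation, made by the active agent.

\section{Convergence Analysis}\label{sec:conv}
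Section \ref{sec:prel} collects the algebraic estimates, and Section \ref{sec:rate} proves convergence at a rate proportional to $R$. Section \ref{sec:net} evaluates $R$, and Section \ref{sec:low} proves the lower bound.

\subsection{Preliminaries}\label{sec:prel}
\begin{lemma}\label{lem:filter}
For $\lambda\in[\mu,1]$ we have $0\le\phi(\lambda)\le1$ and $\sigma/2\le1-\phi(\lambda)\le\sigma\lambda/\mu$. Moreover, $\norm{[\phi(S)]_{ii}}\le\Pi$ for all $i$.
\end{lemma}
\begin{proof}
Let $\lambda=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$, and let $\phi_1$ be the filter with $s=1$. Expanding the Fej\'er kernel gives
\[
1-\phi_1=\frac2{k^2}\sum_{j,l=1}^k\sin^2((j-l)\vartheta)\le\frac{2\lambda}{k^2}\sum_{j,l=1}^k(j-l)^2=\ell_0\lambda .
\]
Wherever $\phi_1\neq0$ we have $1/\phi_1=1+\lambda\,\Xi(\vartheta)$, where
\[
\Xi(\vartheta)=k^2\csc^2k\vartheta-\csc^2\vartheta=\sum_{j=1}^{k-1}\csc^2(\vartheta+j\pi/k).
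\]
On $(-\pi/k,\pi/k)$ the function $\Xi$ is even and convex, with $\Xi(0)=\ell_0$. On $[\pi/k,\pi/2]$ we have $\sin\vartheta\ge2/k$, so $\Xi\ge3k^2/4$. In both cases $\Xi\ge\ell_0$. Bernoulli's inequality now gives
\[
1-\ell\lambda\le\phi(\lambda)\le(1+\ell_0\lambda)^{-s}\le(1+\ell\lambda)^{-1},
\]
and the scalar claims follow.

The same inequality shows that $0\preceq\phi(S)\preceq(I+\ell_0S)^{-s}=\sum_j\pi_jT^j$. Since $D\succeq2I$, we have $\norm{T_{il}}\le P_{il}$. Summing over closed walks yields $\norm{[T^j]_{ii}}\le[P^j]_{ii}$, which proves the last claim.
\end{proof}

Define $\zeta=a/\beta$ and $\rho=\beta+\zeta$. From now on $a,c,\beta,\zeta,\rho$ also denote the corresponding functions of $S$. These matrices commute and are positive definite.

\begin{lemma}\label{lem:coef}
On $[\mu,1]$ we have
\[
a\ge r^2,\qquad\beta\ge r,\qquad\zeta\ge r/2,\qquad\rho a\le1548\,r^3(\lambda/\mu)^2 .
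\]
As a matrix, $\rho$ satisfies $\norm\rho\le6\varepsilon\gamma$ and $\norm{\rho_{ii}}\le6\varepsilon$ for all $i$.
\end{lemma}
\begin{proof}
If $\phi\le1/2$, then $a\ge\varepsilon^2/2$. Otherwise Lemma \ref{lem:filter} gives $a\ge\varepsilon^2\gamma^2\sigma/8$. Both bounds are at least $r^2$. Next, $\beta\le2\max\{r,(1-\phi)c\}$, so $\zeta\ge\frac12\min\{a/r,c\}\ge r/2$.

Let $\Lambda=\lambda/\mu\ge1$. From $c\le2\varepsilon\gamma$, $1-\phi\le\sigma\Lambda$ and $\sigma\le\sqrt\sigma$ we obtain
\[
a\le36r^2\Lambda,\qquad\beta\le7r\Lambda,\qquad\zeta\le a/r\le36r\Lambda .
\]
Hence $\rho a\le43\cdot36\,r^3\Lambda^2$.

Finally, $r\le c$ and $\zeta\le c$, so $0\preceq\rho\preceq3c$. We have $\norm c\le2\varepsilon\gamma$, and Lemma \ref{lem:filter} gives $\norm{c_{ii}}\le\varepsilon(1+\gamma\Pi)\le2\varepsilon$.
\end{proof}

The bound $\zeta\le c$ is the purpose of the filtered damping. The force $a$ can be of order $\gamma^2$. The sampling noise, however, will be weighted only by the diagonal of $\beta+a/\beta$, which stays bounded.

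For a pair $X=(\xi,v)$ of vectors in $\mathbb{R}^{np}$, define the quadratic forms
\[
V(X)=v'\rho v+(v+\beta\xi)'\zeta(v+\beta\xi)+\xi'(\rho+\zeta)a\xi,\qquad Q(X)=v'\rho\beta v+\norm{a\xi}^2 .
\]
Let $\langle\cdot,\cdot\rangle_V$ be the inner product associated with $V$.

\begin{lemma}\label{lem:energy}
For all $X=(\xi,v)$ and all vectors $u,\psi$:
\begin{enumerate}
\item[(a)] $\langle X,(v,-\beta v-a\xi)\rangle_V=-Q(X)$;
\item[(b)] $V(X)\le9Q(X)/r$, $\ \norm\xi^2\le Q(X)/r^4$, and $\norm{\beta v}^2+\norm{a\xi}^2\le Q(X)$;
\item[(c)] $V(S^{-1}u,0)\le4700\,r^3\norm u^2/\mu^2$ and $\sum_iV(0,\Phi_iu)\le18\varepsilon\norm u^2$;
\item[(d)] $|\langle X,(\psi,-\beta\psi)\rangle_V|\le18\varepsilon\gamma\norm\psi\sqrt{Q(X)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inner product in (a) equals
\[
-v'\rho(\beta v+a\xi)-(v+\beta\xi)'\zeta a\xi+\xi'(\rho+\zeta)av .
\]
The mixed terms cancel. Since $\beta\zeta=a$, what remains is $-Q(X)$.

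The inequality $(v+\beta\xi)'\zeta(v+\beta\xi)\le2v'\zeta v+2\xi'\beta a\xi$ gives
\begin{equation}\label{eq:Vup}
V(X)\le3\,(v'\rho v+\xi'\rho a\xi).
\end{equation}
By Lemma \ref{lem:coef}, $\beta\ge r$ and $a/\rho=(1/\beta+1/\zeta)^{-1}\ge r/3$. This proves the first claim in (b). The other two follow from $a\ge r^2$ and $\rho\ge\beta$. Part (c) follows from \eqref{eq:Vup} and the bounds on $\rho a$ and $\rho_{ii}$.

The inner product in (d) equals $\psi'[-\rho\beta v+(\rho+\zeta)a\xi]$. Its absolute value is at most $\norm\psi\norm\rho(\norm{\beta v}+2\norm{a\xi})$. Now apply (b) and $\norm\rho\le6\varepsilon\gamma$.
\end{proof}

\subsection{Convergence of the Algorithm}\label{sec:rate}
\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:eta} holds, and run Algorithm \ref{alg} with the parameters \eqref{eq:par} on any connected network. Let
\[
c_0=\frac{\varepsilon^2}3,\qquad\nu=c_0\chi^{3/2}R,\qquad C_0=\frac{3\norm{\nabla F(x(0))}^2}{(\alpha\chi m_0)^2}.
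\]
Then $\E\norm{x(t)-x^*}^2\le C_0\exp(-\nu t)$ for all $t\ge0$. For every $p_0\in(0,1)$, with probability at least $1-p_0$,
\[
\norm{x(t)-x^*}^2\le\frac{C_0}{p_0}\exp(-\nu t)\quad\text{for all }t\ge0 .
\]
In particular, $x(t)\to x^*$ almost surely.
\end{theorem}
\begin{proof}
\emph{Step 1: error variables.} Let $e=D^{1/2}(x-x^*)$ and $y=D^{1/2}(z-x)$. Define $u$ and $\xi$ by
\[
u_i=\alpha D_i^{-1/2}\big(G_i(x_i-x_i^*)-\nabla f_i(x_i)+\nabla f_i(x_i^*)\big),\qquad\xi=e+y-S^{-1}u .
\]
By \eqref{eq:eta}, $u_i$ is an $\eta\mu$-Lipschitz function of $e_i$ that vanishes at zero. Hence $\norm{S^{-1}u}\le\eta\norm e$. Since $\nabla F(x^*)=0$, we have $D^{-1/2}\nabla F(x)=Se-u$. It follows that
\[
g=S\xi,\qquad h=a\xi+\beta v .
\]
To account for latency, put
\[
h^\tau(t)=h(t-\tau),\qquad\psi(t)=\int_{t-\tau}^th(t')\,dt',\qquad\bar v=v-\psi,\qquad X=(\xi,\bar v),\qquad Z=\gamma^2\norm\psi^2 .
\]
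Below, $V$ and $Q$ without an argument are evaluated at $X(t)$.

Between ticks, $e$ is constant and $\dot X=(v,\,h^\tau-h)$. At a tick of agent $i$, with all quantities taken as left limits, $e$ jumps by $\theta\Phi_iy$ and $e+y$ does not change. The vector $u$ jumps by some $J_i$ that is supported on block $i$ and satisfies $\norm{J_i}\le\mu\theta\norm{y_i}$. Therefore $X$ jumps by $-(S^{-1}J_i,\Phi_ih^\tau)$. For $J=\sum_iJ_i$ we have
\begin{equation}\label{eq:J}
\norm J^2=\sum_i\norm{J_i}^2\le\mu^2\theta^2\norm y^2 .
\end{equation}
We write $\cL$ for the drift of a process, that is, its derivative between ticks plus the sum of its $n$ possible jumps.

\emph{Step 2: drift of the tracking error.} Since $v=\bar v+\psi$ and $h=a\xi+\beta\bar v+\beta\psi$,
\[
\cL X=(\bar v,-\beta\bar v-a\xi)+(\psi,-\beta\psi)-(S^{-1}J,0).
\]
Lemma \ref{lem:energy}(a) then gives
\[
\cL V=-2Q+2\langle X,(\psi,-\beta\psi)\rangle_V-2\langle X,(S^{-1}J,0)\rangle_V+\sum_iV(S^{-1}J_i,\Phi_ih^\tau).
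\]
We bound the last three terms using Lemma \ref{lem:energy}(b)--(d), \eqref{eq:J} and the Cauchy--Schwarz inequality:
\begin{align*}
2|\langle X,(\psi,-\beta\psi)\rangle_V|&\le36\varepsilon\sqrt{ZQ}\le\tfrac12Q+648\varepsilon^2Z,\\
2|\langle X,(S^{-1}J,0)\rangle_V|&\le2\sqrt{(9Q/r)\cdot4700\,r^3\theta^2\norm y^2}\le\tfrac12Q+84600\,r^2\theta^2\norm y^2,\\
\sum_iV(S^{-1}J_i,\Phi_ih^\tau)&\le9400\,r^3\theta^2\norm y^2+36\varepsilon\norm{h^\tau}^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:LV}
\cL V\le-Q+36\varepsilon\big(Z+\norm{h^\tau}^2\big)+10^5r^2\theta^2\norm y^2 .
\end{equation}

\emph{Step 3: drift of the iterate.} We have
\[
\cL\norm e^2=2\theta e'y+\theta^2\norm y^2=\theta\big(\norm{e+y}^2-\norm e^2\big)-\theta(1-\theta)\norm y^2 .
\]
By convexity, $\norm{e+y}^2\le(\eta\norm e+\norm\xi)^2\le\eta\norm e^2+\norm\xi^2/\chi$. Together with Lemma \ref{lem:energy}(b) and $\theta\le1/2$, this yields
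\begin{equation}\label{eq:Le}
\cL\norm e^2\le-\theta\chi\norm e^2-\frac\theta2\norm y^2+\frac{\theta}{\chi r^4}Q .
\end{equation}
Define
\[
U=\norm e^2+\frac{4\theta}{\chi r^4}V .
\]
When \eqref{eq:LV} and \eqref{eq:Le} are combined, the coefficient of $\norm y^2$ is $\theta(4\cdot10^5\varepsilon^2-\frac12)<0$. Also $\nu=\theta\chi\le\varepsilon r$, so $\nu V\le Q/4$. Hence
\begin{equation}\label{eq:LU}
\cL U+\nu U\le\frac{4\theta}{\chi r^4}\Big(-\frac12Q+36\varepsilon\big(Z+\norm{h^\tau}^2\big)\Big).
\end{equation}

\emph{Step 4: the delayed terms.} Fix $t$ and write $\mathcal I[Y]=\int_0^t\exp(\nu t')Y(t')\,dt'$. Recall that $h$ vanishes at negative times and that $\nu\le1$. For every shift $\tau'\in[0,1]$ we thus have $\mathcal I[\norm{h(\cdot-\tau')}^2]\le3\,\mathcal I[\norm h^2]$.

If $\tau=0$, then $Z=0$. Otherwise, since $\gamma\tau\le1$, the value $Z(t')$ is at most the average of $\norm h^2$ over $[t'-\tau,t']$. So both $\mathcal I[Z]$ and $\mathcal I[\norm{h^\tau}^2]$ are at most $3\,\mathcal I[\norm h^2]$.

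From $h=a\xi+\beta\bar v+\beta\psi$ and $\norm\beta\le6\varepsilon\gamma$ we get $\norm h^2\le3Q+108\varepsilon^2Z$. Hence
\[
\mathcal I[\norm h^2]\le3\,\mathcal I[Q]+324\varepsilon^2\,\mathcal I[\norm h^2].
\]
These integrals are finite, because almost surely there are finitely many ticks in $[0,t]$. It follows that $\mathcal I[\norm h^2]\le6\,\mathcal I[Q]$ and $\mathcal I[Z+\norm{h^\tau}^2]\le36\,\mathcal I[Q]$. Since $36^2\varepsilon<1/2$, inequality \eqref{eq:LU} shows that almost surely
\[
\mathcal I[\cL U+\nu U]\le0\quad\text{for all }t .
\]

\emph{Step 5: conclusion.} Compensating the Poisson jumps gives
\[
\exp(\nu t)U(t)=U(0)+\mathcal I[\cL U+\nu U]+\mathcal M(t)\le U(0)+\mathcal M(t),
\]
where $\mathcal M$ is a local martingale with $\mathcal M(0)=0$. The process $U(0)+\mathcal M$ is thus a nonnegative local martingale, and hence a supermartingale. So $\E U(t)\le U(0)\exp(-\nu t)$. By the maximal inequality, $\sup_t\exp(\nu t)U(t)\le U(0)/p_0$ with probability at least $1-p_0$.

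At time zero, $y=\bar v=0$ and $\xi=S^{-1}g$. Therefore $\chi\norm e\le\norm\xi\le\norm g/\mu$, and Lemma \ref{lem:energy}(c) gives
\[
U(0)\le\Big(\frac1{\chi^2}+\frac{18800\,\varepsilon}{\sqrt\chi}\Big)\frac{\norm{g(0)}^2}{\mu^2}\le\frac{3\norm{g(0)}^2}{\chi^2\mu^2}.
\]
Finally, $\norm{g(0)}^2\le\norm{\nabla F(x(0))}^2/(2+\alpha m_0)$ and $\norm{x-x^*}^2\le U/(2+\alpha m_0)$. Since $\mu(2+\alpha m_0)=\alpha m_0$, the stated bounds follow.
\end{proof}

We now specialize the curvature matrices. Let $R_\kappa=\min\{1,\sqrt{\ell/\kappa}/\delta\}$.

\begin{corollary}\label{cor:costs}
Algorithm \ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] If the costs are quadratic, $G_i=\nabla^2f_i$, $m_0=m$ and $\chi=1$, then $\E\norm{x(t)-x^*}^2\le3E_0^2\exp(-c_0R_\kappa t)$.
\item[(b)] For general costs, with $G_i=MI$, $m_0=M$ and $\chi=m/M$, and from any starting point,
\[
\E\norm{x(t)-x^*}^2\le3E_0^2\exp\big(-c_0(m/M)^{3/2}R_\kappa t\big).
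\]
\item[(c)] Let Assumption \ref{as:2} hold, and take $G_i=\nabla^2f_i(x_i(0))$, $m_0=m$ and $\chi=1/2$. If $E_0\le m\sqrt{p_0}/(10L)$, then with probability at least $1-p_0$,
\[
\norm{x(t)-x^*}^2\le\frac{12E_0^2}{p_0}\exp(-c_0R_\kappa t/3)\quad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) and (b) we have $\chi m_0=m$ and $\mu\ge1/\kappa$, so Theorem \ref{thm:main} applies directly.

For (c), let $\hat x_i$ be the projection of $x_i$ on the ball of radius $m/(2L)$ around $x_i(0)$. Replace $\nabla f_i(x_i)$ by $\nabla f_i(\hat x_i)+G_i(x_i-\hat x_i)$. The new maps satisfy \eqref{eq:eta} with $\eta=1/2$. They agree with the gradients on the balls, which contain $x_i(0)$ and $x_i^*$. The proof of Theorem \ref{thm:main} used only \eqref{eq:eta} and the equation $\nabla F(x^*)=0$. It therefore gives the stated bound for the modified run. On the event where this bound holds,
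\[
\norm{x(t)-x(0)}\le E_0\big(1+\sqrt{12/p_0}\big)\le\frac m{2L}\quad\text{for all }t .
\]
So on this event the modified run coincides with the original one.
\end{proof}

\subsection{Dependence on the Network}\label{sec:net}
Let $w_{\min}$ be the smallest link weight and $d_{\min}$ the smallest degree, and put $\Gamma=w_{\min}d_{\min}\le1$. For example, $\Gamma\ge1/2$ on every regular graph with weights $1/(d_{\min}+1)$. The proof of part (a) below adapts a classical argument for return probabilities on regular graphs \cite{AF}. We read $1/\tau$ as $\infty$ when $\tau=0$.

\begin{theorem}\label{thm:net}
Let $K\ge3$ and $\tau\in[0,1]$. In each of the following cases, $k$, $s$ and $\delta$ can be chosen so that the stated bound holds.
\begin{enumerate}
\item[(a)] On every connected network with $n\ge K$,
\[
R_\kappa\ge c_1\min\big\{1,\ K\min(\sqrt\Gamma K,1/\tau)/\sqrt\kappa\big\},
\]
where $c_1>0$ is an absolute constant.
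\item[(b)] If $[P^j]_{ii}\le A\big((j+1)^{-d/2}+1/n\big)$ for all $i,j$, and $n\ge K^d$, then
\[
R_\kappa\ge c_2\min\big\{1,\ K\min(K^d,1/\tau)/\sqrt\kappa\big\},
\]
where $c_2>0$ depends only on $A$ and $d$.
\item[(c)] Suppose that $[P^j]_{ii}\le(1-g_0)^j+\kappa^{-1/2}$ for all $i,j$ and some $g_0\in(0,1)$. If $\tau\le\kappa^{-1/2}$ and $K\ge3+3(\ln\kappa)/g_0$, then $R_\kappa\ge1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we prove a bound $\Pi\le\bar\Pi$ and take $\delta=\max\{\tau,\min(1,\bar\Pi)\}$.

(a) Take $s=1$ and $k=\lfloor K/3\rfloor+1$, so that $\sqrt\ell\ge K/6$. It suffices to show that $\Pi\le13/(k\sqrt\Gamma)$. For $y\in\mathbb{R}^n$ let $\mathcal E(y)=y'(I-W)y$, which is the sum of $W_{jl}(y_j-y_l)^2$ over the links. Then
\[
\frac{1}{[(I+\ell_0(I-P))^{-1}]_{ii}}=\min_{y:\,y_i=1}\Big\{\norm y^2+\frac{\ell_0}2\mathcal E(y)\Big\}.
\]
Fix $y$ with $y_i=1$. Let $\mathcal A=\{j:y_j>1/2\}$ and $n_1=|\mathcal A|\ge1$. If $n_1=n$, the objective is at least $n/4\ge k\sqrt\Gamma/13$. Otherwise we claim that $\mathcal E(y)\ge\Gamma/(20n_1)$.

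If $n_1\le d_{\min}/2$, at least $d_{\min}/2$ neighbors of $i$ lie outside $\mathcal A$. This gives $\mathcal E(y)\ge\Gamma/8$.

If $n_1>d_{\min}/2$, take a shortest path from $i$ to the complement of $\mathcal A$, and let $l$ be its length. Its first $l-1$ vertices have all their neighbors in $\mathcal A$. No vertex is adjacent to more than three vertices of a shortest path. Hence $(l-1)d_{\min}\le3n_1$, and so $l\le5n_1/d_{\min}$. The Cauchy--Schwarz inequality along the path gives $\mathcal E(y)\ge w_{\min}/(4l)$, which proves the claim.

The objective is therefore at least
\[
\frac{n_1}4+\frac{\ell_0\Gamma}{40n_1}\ge\sqrt{\frac{\ell_0\Gamma}{40}}\ge\frac{k\sqrt\Gamma}{13}.
\]

(b) Take $s=\lceil d/2\rceil+1$. If $K\ge3s$, let $k=\lfloor K/(3s)\rfloor+1$. We have $\pi_j\le(j+1)^{s-1}(1+\ell_0)^{-s}$. In the sum $\sum_j\pi_j(j+1)^{-d/2}$, each term with $j\le\ell_0$ is thus at most $(1+\ell_0)^{-1-d/2}$. The remaining terms add up to at most $(1+\ell_0)^{-d/2}$. Hence
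\[
\Pi\le2A(1+\ell_0)^{-d/2}+A/n=O(K^{-d}),
\]
while $\sqrt\ell\ge K/(6s)$. If $K<3s$, use instead $k=2$ and $s=\delta=1$. This gives $R_\kappa=\kappa^{-1/2}$, which suffices after decreasing $c_2$.

(c) Take $k=2$ and $s=\lfloor K/3\rfloor\ge(\ln\kappa)/g_0$. Then $\ell_0=1$ and
\[
\Pi\le(1+g_0)^{-s}+\kappa^{-1/2}\le2\kappa^{-1/2}.
\]
Since $\ell\ge1$, the claim follows.
\end{proof}
The condition $n\ge K$ in (a) excludes only cases in which every agent sees the entire network and can compute the exact Newton direction.

\subsection{A Lower Bound for All Methods}\label{sec:low}
Call a network a \emph{ring of $N$ layers with coupling $\omega>0$} if its agents can be partitioned into layers indexed by $\mathbb{Z}_N$, $N\ge3$, with the following property. Every agent puts total weight $\omega$ on each of the two adjacent layers and the rest on its own layer. By symmetry of $W$, all layers have the same size. Let $n_K$ be the largest number of agents in a $K$-hop ball.

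The next theorem combines the usual argument based on finite propagation speed, as in \cite{Scaman,Sadiev}, with a count of chains of ticks. The method may be randomized, may know $W$, $\alpha$ and $m$, and may use unlimited memory and computation.

\begin{theorem}\label{thm:low}
Consider a ring of $N$ layers with coupling $\omega\ge\alpha m$, and let $N\ge12Kn_Kt+4\sqrt\kappa$. For every $(K,\tau)$-method started at $x(0)=0$, there are scalar costs $f_i(x_i)=\frac m2(x_i-\bar x_i)^2$ with $E_0>0$ such that
\[
\E\norm{x(t)-x^*}^2\ge10^{-4}E_0^2\exp(-\bar\nu t),\qquad\bar\nu=\min\Big\{1,\ 2K\min\Big(6n_K,\frac1\tau\Big)\sqrt{\frac{\alpha m}\omega}\Big\}.
\]
For every synchronous $K$-hop method the same holds with $\bar\nu=2K\sqrt{\alpha m/\omega}$.
\end{theorem}
\begin{proof}
\emph{Two instances.} Define $\iota>0$ by $2\omega(\cosh\iota-1)=\alpha m$. Then $\iota\le\sqrt{\alpha m/\omega}\le1$. Since $\omega\le1/2$ and $\cosh\iota-1\le\iota^2$, we also have $\iota^2\ge\alpha m\ge2/\kappa$. Thus $N_0=\lceil1/\iota\rceil\le2\sqrt\kappa$.

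In the first instance, $\bar x_i=1$ on layers $-N_0+1,\dots,0$ and $\bar x_i=0$ elsewhere. The second instance is its negative. In both, $E_0=\norm{\bar x}$.

The minimizer of the first instance is constant on layers. Write $Y_j$ and $\bar Y_j$ for the values of $x^*$ and $\bar x$ on layer $j$, extended periodically to $j\in\mathbb{Z}$. The optimality condition is
\[
\omega(2Y_j-Y_{j-1}-Y_{j+1})+\alpha m(Y_j-\bar Y_j)=0 .
\]
With $\varrho=\exp(-\iota)$, its solution is
\[
Y_j=\frac{1-\varrho}{1+\varrho}\sum_{l\in\mathbb{Z}}\varrho^{|j-l|}\bar Y_l,\qquad\text{so}\qquad Y_j\ge\frac{1-\varrho^{N_0}}{1+\varrho}\varrho^j\ge0.3\,\varrho^j\quad(j\ge1).
\]

Let $\Delta$ be an integer with $0\le\Delta\le6Kn_Kt$. Call the agents in layers $\Delta+1,\dots,\Delta+N_0$ \emph{observers}. There are $E_0^2$ of them. Since $N\ge2\Delta+2N_0$, each is more than $\Delta$ hops from the support of $\bar x$. On their layers, $Y_j\ge0.3\exp(-2-\iota\Delta)$.

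Run both instances with the same clocks and random choices. Suppose that each observer has the same estimate at time $t$ in the two runs with probability at least $p_1$. The two minimizers have opposite signs. Averaging over the instances shows that, for one of them,
\begin{equation}\label{eq:two}
\E\norm{x(t)-x^*}^2\ge0.09\,p_1\exp(-4-2\iota\Delta)E_0^2\ge10^{-3}p_1\exp(-2\iota\Delta)E_0^2 .
\end{equation}

\emph{Propagation of information.} A \emph{chain of length $l$ ending at $i$} is a sequence of ticks at times $t_1<\dots<t_l\le t$, of agents $i_1,\dots,i_l=i$, with the following properties. Consecutive agents are within $K$ hops, $t_1\ge\tau$, and $t_{j+1}-t_j\ge\tau$. By induction over the ticks, the memory of an observer can differ between the runs only if some chain ends at it and starts within $K$ hops of the support. If $\Delta=Kl$, such a chain has length at least $l+1$. We use \eqref{eq:two} in three ways.

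First, take $\Delta=0$. An observer has not ticked by time $t$ with probability $p_1=\exp(-t)$.

Second, if $\tau>0$, take $\Delta=K\lfloor t/\tau\rfloor$. No chain is longer than $t/\tau$, so $p_1=1$.

Third, take $\Delta=Kl$ with $l=\lfloor6n_Kt\rfloor$. The expected number of chains of length $l+1$ ending at a given agent is at most
\[
\frac{n_K^{\,l}\,t^{l+1}}{(l+1)!}\le\Big(\frac{3n_Kt}{l+1}\Big)^{l+1}\le\frac12 .
\]
Every longer chain ends with a chain of this length, so we may take $p_1=1/2$.

The best of these three choices gives the asynchronous bound. A synchronous method moves information at most $K$ hops per round, so there we take $\Delta=K\lfloor t\rfloor$ and $p_1=1$.
\end{proof}

\section{Comparison on Specific Networks}\label{sec:comp}
We consider two families, each indexed by $N$.

The first is the torus $\mathbb{Z}_N^d$ with link weights $\omega=1/(2d+1)$. It is a ring of $N$ layers with coupling $\omega$, and $n_K\le(2K+1)^d$. Fourier diagonalization gives
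\[
[P^j]_{ii}\le\Big(\frac1N\sum_{l=0}^{N-1}\exp\big(-2\omega j\sin^2(\pi l/N)\big)\Big)^d\le\Big(\frac1N+\frac{C_d}{\sqrt{j+1}}\Big)^d .
\]
So Theorem \ref{thm:net}(b) applies, with $A$ depending only on $d$.

The second is the product of the $N$-cycle and an expander, with $W=\frac12(W_1\otimes I+I\otimes W_2)$. Here $W_1$ has weights $1/3$. The matrix $W_2$ is a consensus matrix on a graph with at least $\sqrt\kappa$ vertices, degree at most $d_2$ and spectral gap at least $4g_0$, where $d_2$ and $g_0$ are constants. This network is a ring of $N$ layers with $\omega=1/6$, and $n_K\le(d_2+3)^K$. The second coordinate of the lazy walk has transition matrix $(3I+W_2)/4$. Its return probability at time $j$ is at most $(1-g_0)^j+\kappa^{-1/2}$, so Theorem \ref{thm:net}(c) applies.

For either family, define the \emph{optimal rate} as the supremum of the numbers $\nu$ for which some method guarantees
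\[
\E\norm{x(t)-x^*}^2\le CE_0^2\exp(-\nu t).
\]
The bound is required for all $t$, all quadratic costs with Hessians at least $mI$, and all sufficiently large $N$, with $C$ independent of $N$.

\begin{corollary}\label{cor:opt}
Let $K\ge3$, $\tau\in[0,1]$ and $\alpha m\le\omega$. On $d$-dimensional tori, the optimal rate of $(K,\tau)$-methods is
\[
\Theta\Big(\min\Big\{1,\ \frac{K\min(K^d,1/\tau)}{\sqrt\kappa}\Big\}\Big),
\]
with constants depending only on $d$, and Algorithm \ref{alg} attains this order. For $\tau=0$ and $\kappa\to\infty$, the radius that is necessary and sufficient for a rate bounded away from zero is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Network & Asynchronous & Synchronous\\
\hline
Cycle & $\Theta(\kappa^{1/4})$ & $\Theta(\kappa^{1/2})$\\
$d$-dimensional torus & $\Theta(\kappa^{1/(2d+2)})$ & $\Theta(\kappa^{1/2})$\\
Cycle times expander & $\Theta(\log\kappa)$ & $\Theta(\kappa^{1/2})$\\
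\hline
\end{tabular}
\end{center}
The asynchronous statements also hold for all costs satisfying Assumption \ref{as:1}, with constants that depend in addition on $M/m$.
\end{corollary}
\begin{proof}
The asynchronous rates are attained by Corollary \ref{cor:costs}(a),(b) and Theorem \ref{thm:net}(b),(c). A synchronous method can carry out $K$ steps of the Chebyshev iteration for $S$ in each round \cite{Saad}, so radius of order $\sqrt\kappa$ suffices for it.

For the converse, apply Theorem \ref{thm:low} with $N$ large for each $t$, and let $t\to\infty$. Every attainable rate is then at most $\bar\nu$. Substituting $\alpha m=2/(\kappa-1)$ and the bounds on $n_K$ completes the proof.
\end{proof}

The comparison is made at an equal radius and an equal expected number of updates per agent. The gain is possible because some agent in a ball of $n_K$ agents ticks about every $1/n_K$ time units. Information can therefore be relayed many times while a typical agent updates once. This does not conflict with lower bounds on one-hop rounds. If one hop takes time $\tau_0$, so that $\tau=K\tau_0$, then Corollary \ref{cor:opt} limits the rate to order $1/(\tau_0\sqrt\kappa)$.

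The number of messages also decreases on tori. The block $h_i$ is a sum of contributions from the agents in a ball. Suppose that each agent has precomputed its $O(n_K)$ coefficient blocks. Then the sum can be collected along a spanning tree of the ball with $O(n_K)$ one-hop messages. At the radius in the table, and apart from this setup, the error bound falls by a constant factor for every $O(\kappa^{d/(2d+2)})$ messages per agent. A one-hop synchronous method that uses every link in every round needs $\Omega(\sqrt\kappa)$ messages per agent for the same reduction.

\section{Conclusion}\label{sec:con}
We determined how far an agent must see for an asynchronous method to converge at a rate independent of the condition number. With equal Poisson clocks, a common time and instantaneous reads, the worst case radius is of order $\kappa^{1/4}$ over networks with $\Gamma$ bounded below. This holds for quadratic costs and for a fixed ratio $M/m$. The radius is smaller on tori of higher dimension and on products of a cycle and an expander, whereas synchronous methods need $\sqrt\kappa$ on all of these. On large tori we also found the optimal rate, up to constants, for every radius $K\ge3$ and every latency $\tau\le1$.

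Our numerical constants are conservative, and we have not tested the method experimentally. The lower bound is proved only for rings of layers that are long compared with the time horizon. It remains open to find the optimal rate on each individual network and the best global dependence on $M/m$. We also do not know whether these rates can be attained with a constant number of stored vectors when there is no common time or the snapshots are inconsistent.

\end{document}
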